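# Limits of Coverage Adjusted Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coverage adjusted estimator (CAE) of Chao and Shen inserts estimated word probabilities into the Horvitz-Thompson formula for entropy. Vu, Yu and Kass proved that it is first-order optimal when the entropy variance is finite, and suggested inserting other probability estimates. We determine how much can be gained in this way. Our criterion is the number of independent observations needed to reach a small, fixed root mean squared error over all distributions on $m$ words. The naive plug-in estimate (MLE) is known to need order $m$, and the best estimators order $m/\log m$. We prove that the CAE needs order $m\log m$, and find the exact constant. Accurate probabilities do not help. Any estimate that treats equal counts equally, and whose expected entropy loss is uniformly within $o(1/\log n)$ of the best such estimate from $n$ observations, also needs at least order $m\log m$. We then optimize the probability estimate for the entropy itself. If the probability assigned to a word may be any function of its count and of the Good-Turing coverage, the best possible order is $m$. If it may also use the numbers of words seen $2,\dots,r$ times, with $r\ge2$, the best possible order is $m/\min\{r+\log\log m,\ \log m\}$. The CAE also loses to the MLE on certain fixed power laws, and on long words from Markov sources at a critical sample size.

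## 1 Introduction

Information-theoretic studies of spike trains, texts and ecological communities require an estimate of the entropy¹

$$H:=-\sum_k p_k\log p_k$$

from a sample of size $n$ in which many of the possible "words" $k$ never occur. Let $S$ be the set of words that do occur. Following Horvitz and Thompson [10], one can compensate for the others by dividing each observed summand by its probability of being observed:

$$\tilde H(Q):=\sum_{k\in S}\frac{-q_k\log q_k}{1-(1-q_k)^n}.\tag{1}$$

This is exactly unbiased when $q_k=p_k$. In practice $Q=(q_k)_{k\in S}$ is a *probability estimate*, by which we mean a data-dependent choice of numbers $q_k>0$ with $\sum_{k\in S}q_k\le1$. Chao and Shen [6] took the empirical probabilities multiplied by the Good-Turing coverage [7]. The result is the *coverage adjusted estimator* (CAE).

Vu, Yu and Kass [22] proved that the CAE converges at rate $O_P(1/\log n)$ under finite entropy variance, and noted that this rate does not separate it from the MLE. They recommended it on the strength of simulations, derived its probability estimate from the entropy loss, and suggested that other estimates, such as the profile-based one of [15], could be used in (1).

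Here we find the limits of that program. Table 1 summarizes the answer. In the worst case the CAE is worse than the MLE by a logarithmic factor, and so is the version of (1) that uses nearly optimal probabilities. No use of counts and coverage in (1) improves on the MLE by more than a constant factor. Section 2 reviews earlier work, Section 3 states the results, and Section 4 gives examples. The proofs are in Appendix A.

| Estimator | Observations needed | Source |
|---|---|---|
| CAE | $\sim\kappa\,m\log m/\epsilon$, with $\kappa\approx0.298$ | Theorem 1 |
| (1), with a natural $Q$ of regret $o(1/\log n)$ | $\gtrsim m\log m/\epsilon$ | Theorem 2 |
| MLE | $\asymp m/\epsilon$ | [23] |
| (1), best $Q$ using counts and coverage | $\asymp m/\epsilon$ | Theorem 3 |
| (1), best $Q$ using counts and $f_1,\dots,f_r$, $r\ge2$ | $\asymp m/(\epsilon\min\{r+\log\log m,\log m\})$ | Theorem 3 |
| Best of all estimators | $\asymp m/(\epsilon\log m)$ | [11, 20, 23] |

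Table 1: Number of i.i.d. observations needed for root mean squared error $\epsilon$ over all distributions on $m$ words, for small fixed $\epsilon$ and $m\to\infty$. Here $f_j$ is the number of words seen exactly $j$ times. Natural estimates and regret are defined in Section 3.3.

¹ Logarithms are natural, and $0\log0=0$.

## 2 Background

Let $X_1,\dots,X_n$ be i.i.d. from $P=(p_k)$. Let $n_k$ be the count of word $k$, and let $f_j:=|\{k:n_k=j\}|$ for $j\ge1$. With $\eta(x):=-x\log x$, the MLE is $\hat H:=\sum_k\eta(n_k/n)$. The Good-Turing estimate of the coverage $C:=\sum_{k\in S}p_k$ is $\hat C:=1-f_1/n$. The CAE, written $\tilde H$, is (1) with $q_k=\hat Cn_k/n$. We judge an estimator $\check H$ by its worst-case root mean squared error (RMSE),

$$\rho_{n,m}(\check H):=\sup_{P\in\mathcal P_m}\big[\mathbb E(\check H-H)^2\big]^{1/2},$$

where $\mathcal P_m$ is the set of distributions on at most $m$ words.

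The unrestricted problem is well understood. Valiant and Valiant [20] showed that order $m/\log m$ observations are necessary and sufficient. Wu and Yang [23] and Jiao *et al.* [11] proved that

$$\inf_{\check H}\rho_{n,m}(\check H)\asymp\frac m{n\log m}+\frac{\log m}{\sqrt n}\tag{2}$$

when $n\gtrsim m/\log m$, and that the infimum is bounded away from zero otherwise. For the MLE the first term becomes $m/n$ [23].

Less is known about what can be achieved by changing the probability estimate inside a fixed formula. For the unadjusted formula $\sum_k\eta(q_k)$, Han, Jiao and Weissman [8] showed that Dirichlet smoothing does not improve on the order of the MLE. Acharya *et al.* [1] showed that the profile maximum likelihood distribution of [15], with its unobserved words included, attains the optimal sample size at fixed accuracy.

The CAE remains a standard point of comparison [3, 14]. Experiments have found it accurate for some distributions and inaccurate for others [11, 21]. We know of no earlier determination of its worst-case error on $\mathcal P_m$, and of no lower bound for the family (1) other than (2).

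Our lower bound in Theorem 3 starts from the moment-matching priors of [20, 23]. Those papers build priors that no test can distinguish, which cannot give more than (2). We match fewer moments, and use the form of (1) to show that it cannot exploit the remaining difference.

## 3 Theory

Section 3.1 describes two obstacles that are built into (1). The first explains the behavior of the CAE in Section 3.2 and of accurate probability estimates in Section 3.3. The second leads to our main result, the optimal rates of Section 3.4.

We use the notation

$$L:=\log n,\qquad \ell:=\log\log n,\qquad \lambda_k:=np_k,\qquad \pi_j(\lambda):=e^{-\lambda}\lambda^j/j!,$$

and write $h(q):=\eta(q)/[1-(1-q)^n]$ for a summand of (1).

### 3.1 The Total Weight Problem

The estimator (1) is a weighted sum of the numbers $\log(1/q_k)$. The weight of word $k$ is approximately $w(nq_k)/n$, where

$$w(\theta):=\frac\theta{1-e^{-\theta}}=\theta+b(\theta),\qquad b(\theta):=\frac\theta{e^\theta-1}.$$

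With the true probabilities, the weights sum to 1 in expectation. With estimated probabilities they need not. Since $\log(1/q_k)$ is about $\log n$ for a rare word, an error in the total weight of the rare words is multiplied by $\log n$. The MLE avoids this problem because its weights $n_k/n$ sum to 1 exactly.

One can try to restore the weight $1/n$ of a singleton by taking $q_k$ very small, but this inflates $\log(1/q_k)$. The best compromise leaves an excess of about $(\log\log n)/n$ over the MLE summand $L/n$.

**Proposition 1.** *For all large $n$, we have $nh(q)\ge L+\ell-1$ whenever $0<q\le1/2$. Conversely, every number that is at least $L+\ell+2$ equals $nh(q)$ for some $0<q\le1/n$.*

So the second obstacle is that the summands are bounded below. This matters because the polynomial estimators that attain (2) use large coefficients of both signs.

### 3.2 Error of the Coverage Adjusted Estimator

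Define

$$\beta(\lambda):=\sum_{j\ge1}b(j)\pi_j(\lambda),\qquad\kappa:=\max_{\lambda>0}\beta(\lambda).$$

Numerically $\kappa\approx0.298$, attained near $\lambda=1.4$.

**Theorem 1.** *Suppose that $m/\sqrt n\to\infty$ and $m/n\to0$. Then*

$$\rho_{n,m}(\tilde H)=(\kappa+o(1))\,\frac{m\log n}n.$$

The constant is attained by one dominant word together with many equally rare ones, and there the CAE overestimates. In a sparse spike train the silent word plays the role of the dominant one.

### 3.3 Accurate Probability Estimation

It is tempting to blame Theorem 1 on the crudeness of $\hat Cn_k/n$. Following [22], we measure the quality of $Q$ by its entropy loss on a future observation, with the unobserved words pooled into one class:

$$R(Q):=-\sum_{k\in S}p_k\log q_k-(1-C)\log\Big(1-\sum_{k\in S}q_k\Big).$$

As in [16], call $Q$ *natural* if it gives equal probabilities to words with equal counts. Every nonrandomized estimate that ignores the labels of the words is natural. Among natural estimates, $R$ is minimized by the oracle $Q^*$ that assigns to word $k$ the average true probability of the words with count $n_k$. The *regret* of a natural $Q$ is $R(Q)-R(Q^*)$. Orlitsky and Suresh [16] showed that a combination of the Good-Turing and empirical estimates has expected regret $O(n^{-1/3})$, uniformly in $P$.

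**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $m/\sqrt n\to\infty$ and $m\le n/10$. Let $P$ have $\lfloor(m-1)/2\rfloor$ words of probability $1/n$, as many of probability $2/n$, and one word with the remaining mass. Then, with probability tending to 1, every natural $Q$ with regret at most $cm/n$ satisfies*

$$\tilde H(Q)\le H-c\,\frac{m\log n}n.$$

The conclusion holds for all such $Q$ at once, including $Q^*$ itself. The entropy loss rewards averaging the probabilities of words with equal counts. Because $w$ is strictly convex, averaging loses weight. This is an instance of the underdispersion of ensembles of posterior means discussed by Louis [13].

### 3.4 Optimal Rates

We now drop the requirement that $Q$ be accurate, and choose it only to make (1) accurate. A *rule of order $r$* is a probability estimate of the form

$$q_k=\psi(n_k;f_1,\dots,f_r).$$

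The function $\psi$ may depend on $n$ and $m$, and no smoothness or monotonicity is assumed. The empirical and add-constant estimates have order 0. The rules of order 1 are all the ways of combining a word's count with $\hat C$. They include the CAE and both modifications of it in [22]. The refined coverage estimate of Chao and Jost [5] gives a rule of order 2, and Katz's discounting [12] also uses a fixed number of the $f_j$.

Put

$$D_r(n):=\begin{cases}1,&r=0,1,\\ \min\{r+\log\log n,\ \log n\},&r\ge2.\end{cases}$$

**Theorem 3.** *There are absolute constants $c,K>0$ and $n_0$ such that, for all $n\ge n_0$, $r\ge0$ and $n/\log\log n\le m\le nD_r(n)$,*

$$c\,\frac m{nD_r(n)}\ \le\ \inf_{Q\text{ of order }r}\rho_{n,m}\big(\tilde H(Q)\big)\ \le\ K\,\frac m{nD_r(n)}.$$

Thus knowing the Good-Turing coverage does not change the best rate. Knowing the number of doubletons as well gains a factor $\log\log n$. No further fixed number of frequencies improves the rate, and order $\log n$ of them are needed to reach (2).

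The factor $\log\log n$ arises as follows. The lower bound on the summands permits corrections of size about $(\log n)/n$ to the MLE summands for small counts. This is enough for a polynomial bias correction of degree about $\log\log n$. When $r\le1$, all of that gain is spent on cancelling the excess in Proposition 1. When $r\ge2$, the excess can be charged to the doubletons.

**Corollary.** *Fix a sufficiently small $\epsilon>0$, and let $n^*$ be the least $n$ at which the worst-case RMSE on $\mathcal P_m$ is at most $\epsilon$. As $m\to\infty$:*

1. *For the CAE, $n^*\sim\kappa m\log m/\epsilon$.*
2. *For (1) with natural estimates whose expected regret is $o(1/\log n)$ uniformly in $P$, $n^*\gtrsim m\log m/\epsilon$.*
3. *For (1) with the best rule of order $r$, $n^*\asymp m/(\epsilon D_r(m))$.*

*Proof.* The upper bounds follow by substitution in Theorems 1 and 3. By (2), $n^*\to\infty$. Fix $\delta>0$. For large $n$, the three theorems give an RMSE greater than $\epsilon$ on alphabets of sizes $\lceil(1+\delta)\epsilon n/(\kappa L)\rceil$, $\lceil2\epsilon n/(cL)\rceil$ and $\lceil2\epsilon nD_r(n)/c\rceil$, respectively. In the second case we apply Markov's inequality to the regret. The classes $\mathcal P_m$ are nested, so at $n=n^*$ these sizes must exceed $m$. Inverting gives the lower bounds. ■

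## 4 Examples

The total weight problem is not confined to specially constructed distributions. We examine models of the kinds simulated in [22].

**Standard Models** Our first example is a fixed Zipf law with infinite support. All moments of its log-likelihood are finite.

**Proposition 2.** *Let $p_k\propto k^{-1/\alpha}$ for $k\ge1$, with $1/2<\alpha<1$. Then $\hat H-H=O_P(n^{\alpha-1})$. On the other hand, for some $c>0$, we have $\tilde H-H\ge cn^{\alpha-1}\log n$ with probability tending to 1.*

When the coverage stays away from 1, the error of the CAE can be a fixed fraction of the entropy.

**Proposition 3.** *Let $P$ depend on $n$. Suppose that $np_{X_1}$ converges in distribution on $[0,\infty]$ to $\Lambda$, that $C_0:=1-\mathbb Ee^{-\Lambda}>0$, and that $\log(1+np_{X_1})=o_P(\log n)$. Given $\Lambda$, let $N$ be Poisson with mean $\Lambda$, with $N=\infty$ if $\Lambda=\infty$. Then, in probability,*

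$$\frac{\hat H}{\log n}\to1,\qquad\frac{\tilde H}{\log n}\to W:=\mathbb E\,\frac{C_0}{1-e^{-C_0(N+1)}}.$$

For the uniform distribution with $n/m\to\lambda\in(0,\infty)$, we have $\Lambda=\lambda$ and $\tilde H/H\to W$. Numerically, $W\approx1.012$ at $\lambda=1$ and $W\approx1.026$ at $\lambda=2$. At these ratios the error of the CAE diverges, while that of the MLE stays bounded. But $W$ is so close to 1 that the term $(W-1)\log m$ is below $0.2$ at $m=1024$. This is consistent with the favorable simulations in [22].

**Neuronal Models** Let the observations be independent words of length $T$ from a stationary, irreducible and aperiodic Markov chain of finite order on a finite alphabet. Variable length Markov chains with these properties are included. Let $\mathcal H>0$ be the entropy rate. By the central limit theorem for Markov chains, $(-\log p_{X_1}-T\mathcal H)/\sqrt T$ has a centered normal limit. Assume that its variance is positive, as it is for independent bins with spike probability in $(0,1/2)$.

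Take $n=\lceil e^{T\mathcal H}\rceil$, the nominal number of typical words. Then $\Lambda$ is $0$ or $\infty$, each with probability $1/2$. As $T\to\infty$, Proposition 3 gives

$$\frac{\hat H}T\to\mathcal H,\qquad\frac{\tilde H}T\to\frac14\Big(1+\frac1{1-e^{-1/2}}\Big)\mathcal H\approx0.885\,\mathcal H.$$

At this sample size the MLE is consistent for the entropy rate and the CAE is not.

## 5 Conclusions

The Horvitz-Thompson formula is unbiased when the probabilities are known, but it is sensitive to their estimation. Both Chao and Shen's choice and the natural choices that are best under entropy loss cost a factor $\log m$ in worst-case sample size relative to the MLE. The best use of counts and coverage recovers that factor and no more.

These results are asymptotic, and they do not contradict the theorems or the simulations of [22]. The constants in Theorems 2 and 3 are not optimized. The rules that attain Theorem 3 serve to show that its lower bounds are sharp. They are very poor as estimates of probabilities, and we do not propose them for practice.

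We have not analyzed the profile-based estimate of [15] individually. Theorem 2 shows that, however it is turned into a natural estimate, it cannot both have small regret and make (1) accurate. It would be interesting to find the exact constants in Theorem 3, and to extend it to much smaller $m$.

## A Proofs

We use three standard facts. First, the total variation distance between the Binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ [4].

Second, for any bounded sequence $(a_j)$ with $a_0=0$, that bound and the Efron-Stein inequality give

$$\mathbb E\sum_ja_jf_j=\sum_k\sum_ja_j\pi_j(\lambda_k)+O\big(\sup_j|a_j|\big),\qquad \operatorname{sd}\Big(\sum_ja_jf_j\Big)=O\big(\sqrt n\max_{j<n}|a_{j+1}-a_j|\big).\tag{3}$$

In particular $\operatorname{sd}(\hat H)=O(L/\sqrt n)$, as in [2].

Third, $\mathbb E\eta(n_k/n)=-p_k\mathbb E\log[(1+N_k)/n]$ with $N_k\sim\text{Binomial}(n-1,p_k)$. Jensen's inequality therefore gives

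$$0\le H-\mathbb E\hat H\le\sum_kp_k\log(1+1/\lambda_k).\tag{4}$$

On $\mathcal P_m$ the right side is at most $m/n$.

### A.1 The Summands and the CAE

*Proof of Proposition 1.* Put $\theta=nq$ and $w_n(\theta):=\theta/[1-(1-q)^n]$, so that $nh(q)=w_n(\theta)(L-\log\theta)$. The function $w_n$ is increasing, and $\theta\le w_n(\theta)\le w(\theta)\le1+\theta$.

For $\theta\le1$ and $n\ge6$, Bonferroni's inequality gives

$$1-(1-q)^n\le nq-\tbinom n2q^2+\tbinom n3q^3\le\theta(1-\theta/4).$$

Hence $nh(q)\ge L+\theta L/4-\log\theta\ge L+1+\log(L/4)\ge L+\ell-1$. For $1\le\theta\le2$ we have $nh(q)\ge\frac43(L-\log2)$. For $2\le\theta\le n/2$, concavity of $\eta$ gives $nh(q)\ge n\min\{\eta(2/n),\eta(1/2)\}$. Both bounds exceed $L+\ell$ for large $n$.

At $\theta=1/L$ we have $nh(q)\le(1+1/L)(L+\ell)\le L+\ell+2$. Since $h$ is continuous and $h(q)\to\infty$ as $q\to0$, the converse follows. ■

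*Proof of Theorem 1.* Let $b_n(\theta):=w_n(\theta)-\theta$, which lies in $[0,b(\theta)]$. We have the identity

$$\tilde H=\hat C\hat H+\eta(\hat C)+\frac1n\sum_jf_j\,b_n(\hat Cj)\big(L-\log(\hat Cj)\big).\tag{5}$$

Here $1-m/n\le\hat C\le1$. Because $b$ decays exponentially, $b_n(\hat Cj)-b(j)\to0$ uniformly in $j$ and in the sample, and $b_n(\hat Cj)|\log(\hat Cj)|$ is bounded. Since $\sum_jf_j\le m$,

$$\tilde H=\hat H-\frac{f_1}n\hat H+\frac Ln\sum_jb(j)f_j+o(mL/n).$$

Now use (3), (4), $H\le L$ and $\sqrt n=o(m)$. Uniformly on $\mathcal P_m$, up to a term whose root mean square is $o(mL/n)$,

$$\tilde H-H=\frac1n\sum_k\big[\beta(\lambda_k)L-\pi_1(\lambda_k)H\big].$$

Each bracket is at most $\kappa L$. Since $\beta\ge b(1)\pi_1$, each is at least $-(1-b(1))L/e$. Moreover $(1-b(1))/e<b(1)/e\le\kappa$. This proves the upper bound.

For the lower bound, give $m-1$ words the probability $\lambda^*/n$, where $\beta(\lambda^*)=\kappa$, and give the remaining mass to one word. Then $H=O(mL/n)=o(L)$, so $m-1$ of the brackets equal $(\kappa-o(1))L$. ■

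*Proof of Proposition 2.* Comparison with integrals shows that the sum in (4) is $O(n^{\alpha-1})$ and that $\sum_k\pi_1(\lambda_k)\asymp n^\alpha$. As $\alpha>1/2$, (3) gives the claim about $\hat H$. It also shows that $f_1\asymp n^\alpha$ with probability tending to 1, so $\hat C\to1$. All terms of (5) are nonnegative. Keeping only $\hat C\hat H$ and the term $j=1$, we get

$$\tilde H-\hat H\ge\frac{f_1}n\big[(b(1)+o_P(1))L-\hat H\big].$$

Since $\hat H=O_P(1)$, the claim follows. ■

*Proof of Proposition 3.* Given $X_1$, the variable $n_{X_1}-1$ is Binomial$(n-1,p_{X_1})$. So $\mathbb E(jf_j/n)=\mathbb P(n_{X_1}=j)\to\mathbb P(N=j-1)$. By (3), $jf_j/n$ converges in probability to the same limit. In particular $\hat C\to C_0$. Also,

$$\mathbb E\sum_j\frac{jf_j}n\log j=\mathbb E\log n_{X_1}\le\mathbb E\log(1+np_{X_1})=o(L),$$

by bounded convergence. This gives $\hat H/L\to1$. Finally,

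$$\tilde H=\sum_j\frac{jf_j}n\cdot\frac{\hat C}{1-(1-\hat Cj/n)^n}\cdot\big(L-\log j-\log\hat C\big).$$

The middle factor converges in probability, uniformly in $j$, to $C_0/(1-e^{-C_0j})$. This limit is bounded and tends to $C_0$ as $j\to\infty$. Since $\sum_jjf_j/n=1$, we obtain $\tilde H/L\to W$. ■

### A.2 Accurate Probability Estimates

*Proof of Theorem 2.* Let $m'=\lfloor(m-1)/2\rfloor$, and let $S'$ be the set of observed words other than the dominant one. With probability tending to 1 the dominant word has count greater than $n/2$, so no other word shares its count. On this event $\theta_k^*:=nq_k^*\in[1,2]$ for $k\in S'$.

By (3), for $\lambda=1,2$, the number of observed words of probability $\lambda/n$ is $(1-e^{-\lambda}+o_P(1))m'$. The number of singletons among them is $(\pi_1(\lambda)+o_P(1))m'$. Hence $\sum_{S'}w(\lambda_k)=(3+o_P(1))m'$.

The function $w(\theta)=\frac\theta2+\frac\theta2\coth\frac\theta2$ is strictly convex and 1-Lipschitz. Apply Jensen's inequality within each class of equal counts. The singleton class contains both types of word in positive limiting proportions. So there is an absolute constant $\gamma>0$ such that

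$$\sum_{k\in S'}w(\theta_k^*)\le(3-\gamma+o_P(1))m'.\tag{6}$$

The rest of the argument is deterministic. Let $Q$ be natural with regret at most $cm/n$, where $c\le1$, and put $\theta_k=nq_k$. Let the index $0$ stand for the pooled unobserved class. Define

$$\Phi_k:=\theta_k^*\log(\theta_k^*/\theta_k)-\theta_k^*+\theta_k\ \ge\ \big(\sqrt{\theta_k}-\sqrt{\theta_k^*}\big)^2.$$

Both $Q$ and $Q^*$ are constant on classes of equal counts. Therefore $\sum_{k\in S\cup\{0\}}\Phi_k$ is $n$ times the regret, and is at most $cm$. This has three consequences.

- For $k\in S'$ we have $|\theta_k-\theta_k^*|\le\Phi_k+2\sqrt{2\Phi_k}$. By Cauchy-Schwarz, $\sum_{S'}|\theta_k-\theta_k^*|\le(c+3\sqrt c)m$.
- If $k\in S'$ and $\theta_k<1$, then $w(\theta_k)\le2$ and $\log(1/\theta_k)\le\Phi_k+2$. So $nh(q_k)\le Lw(\theta_k)+2\Phi_k+4$ for every $k\in S'$.
- Sum the inequality $\theta_k\le2\theta_k^*+2\Phi_k$ over $S'\cup\{0\}$. This shows that the dominant word receives probability at least $1-5m/n\ge1/2$. Its summand in (1) is then at most $10m/n$.

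Together with (6), these give

$$n\tilde H(Q)\le L\big[(3-\gamma+o_P(1))m'+(c+3\sqrt c)m\big]+O(m).$$

On the other hand $nH\ge3m'(L-\log2)$. It suffices to choose $c$ with $c+3\sqrt c\le\gamma/8$. ■

### A.3 The Lower Bound in Theorem 3

We argue along an arbitrary sequence of admissible $(n,m,r)$ with $n\to\infty$. All constants are absolute, so this gives the uniform statement. For a signed measure $\sigma$ on $(0,\infty)$, write $\varphi_j(\sigma):=\int\pi_j\,d\sigma$.

The first lemma constructs two signed populations of words. Each produces almost nothing but singletons, and their entropies differ. Alternating weights with similar decay appear in [20] and in Špalek's dual polynomial [19].

**Lemma 1.** *For each integer $d\ge2$ there are finitely supported signed measures $\sigma_1,\sigma_2$ on $(0,d]$ such that, for $a=1,2$:*

1. *$\varphi_1(\sigma_a)=1$, $\varphi_j(\sigma_a)=0$ for $2\le j\le d$, and $\sum_{j>d}j^2|\varphi_j(\sigma_a)|=O(2^{-d})$. In particular $\int\lambda\,d\sigma_a=1+O(2^{-d})$.*
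2. *$\int d|\sigma_a|=O(d)$ and $\int(\lambda+\lambda^2)\,d|\sigma_a|=O(1)$.*
3. *$\int\eta\,d\sigma_a=O(\log d)$, and $\int\eta\,d(\sigma_2-\sigma_1)\to\log2$ as $d\to\infty$.*

*Proof.* Let $x_i=\sin^2(i\pi/(8d))$ for $0\le i\le4d$. By the discrete orthogonality of cosines, $\sum_i(-1)^ig(x_i)=0$ for every polynomial $g$ of degree less than $4d$, provided the two end terms are halved.

The formula $\Omega(\sin^2\vartheta)=[\sin(d\vartheta)/(d\sin\vartheta)]^4$ defines a polynomial of degree $2d-2$ with $\Omega(0)=1$. For $1\le i\le 4d$ put $\omega_i=2(-1)^{i-1}\Omega(x_i)$, halved when $i=4d$. Applying the identity to $\Omega g$ gives

$$\sum_{i\ge1}\omega_ig(x_i)=g(0)\qquad\text{whenever }\deg g\le2d.\tag{7}$$

Since $(i/(4d))^2\le x_i\le(i/d)^2$, we also have $|\omega_i|\le2(4/i)^4$.

Let $\tau$ be the Taylor polynomial of $e^{-\lambda}$ of degree $d$ at zero. For $0\le\lambda\le d/12$,

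$$|e^\lambda\tau(\lambda)-1|\le e^\lambda\lambda^{d+1}/(d+1)!\le e^{d/12}(e/12)^{d}\le4^{-d}.$$

Put $y_i=d\,x_i/(12a)$, and let $\sigma_a$ have mass $\omega_ie^{y_i}\tau(y_i)/y_i$ at $y_i$. Then

$$j!\,\varphi_j(\sigma_a)=\sum_i\omega_i\tau(y_i)y_i^{j-1}.$$

For $j\le d$ this equals $1\{j=1\}$, by (7). For $j>d$ it is $O((d/12)^{j-1})$, so $j^2|\varphi_j(\sigma_a)|=O(j(e/12)^{j-1})$. As $\int\lambda\,d\sigma_a=\sum_jj\varphi_j(\sigma_a)$, part 1 follows.

Part 2 follows from $y_i\asymp i^2/d$ and $\omega_i=O(i^{-4})$. For part 3, use $|\log y_i|=O(\log d)$ and $\sum_i\omega_i=1$ to get

$$\int\eta\,d\sigma_a=-\sum_i\omega_i\log(d\,x_i/12)+\log a+O(4^{-d}\log d).\qquad■$$

The next lemma is where the form of (1) enters. Once $f_1,\dots,f_r$ are fixed, the estimator is a linear function of $f=(f_j)$ with nonnegative coefficients. Since $\psi$ is arbitrary, we must couple two samples so that $f_1,\dots,f_r$ agree exactly. Let $M:=2\lceil L^2\rceil$.

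**Lemma 2.** *Let $n/\ell\le m\le nL$, $1\le r\le L$ and $0<t<1$, and let $\nu,\nu'$ be finitely supported positive measures on $(0,M]$. All of these may depend on $n$. Write $\varphi_j=\varphi_j(\nu)$, $\varphi_j'=\varphi_j(\nu')$, $u=\frac1n\int\lambda\,d\nu'$ and $v=\int\lambda\,d(\nu'-\nu)$. Suppose that*

*(a) $\nu$ and $\nu'$ have total mass at most $m/2$, $u\le1/20$, and either $v=0$ or $v\ge\sqrt n$;*

*(b) $\sum_{j\le r}|\varphi_j-\varphi_j'|+\sum_{j>M}|\varphi_j-\varphi_j'|\to0$;*

*(c) $\varphi_j-t\varphi_j'\ge n^{3/4}$ for $1\le j\le M$;*

*(d) $V:=v+\sum_jj^2|\varphi_j-\varphi_j'|=o(\mu)$, where $\mu:=\min\{\varphi_{r+1},\varphi'_{r+1},\varphi_{r+2},\varphi'_{r+2}\}$.*

*Define*

$$\bar H:=\int\eta(\lambda/n)\,d\nu+\eta(v/n)+\eta(1-u),\qquad\bar H':=\int\eta(\lambda/n)\,d\nu'+\eta(1-u).$$

*Then, for large $n$, the worst-case RMSE $\rho$ of (1) under any rule of order $r$ satisfies*

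$$4\rho\ge(1-t)\varphi_1\frac{L+\ell-1}n-(\bar H-t\bar H')-n^{-1/5}.\tag{8}$$

*Proof. Step 1: two priors.* Draw a Poisson process with intensity $\nu$. For each of its points $\lambda$, create a word of probability $\lambda/n$. Add an extra word of probability $v/n$, and a dominant word with the remaining mass. Call the result $P$. Construct $P'$ from $\nu'$ in the same way, without the extra word.

In both cases the mass outside the dominant word has mean $u$ and variance at most $mM^2/n^2$. The sum of $\eta(\lambda/n)$ over the points has variance at most $m\,\eta(M/n)^2$. Both variances are $O(L^7/n)$. So, with probability tending to 1, $P$ and $P'$ belong to $\mathcal P_m$ and their entropies are within $n^{-1/4}$ of $\bar H$ and $\bar H'$. On the exceptional event, replace them by a point mass.

Write $\tilde H(f)$ for the value of the estimator on a sample with frequencies $f$. Let $\mathcal A$ be the set of attainable $f$ with $|\tilde H(f)-\bar H|\le2\rho+n^{-1/4}$. Define $\mathcal A'$ likewise with $\bar H'$. By Markov's inequality, samples from $P$ and $P'$ fall in $\mathcal A$ and $\mathcal A'$, respectively, with probability at least $3/4-o(1)$.

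*Step 2: Poisson frequencies.* Given $P$, the number of observations outside the dominant word is binomial. Replace it by a Poisson variable with the same mean. This changes the law of the sample by at most $1/20+o(1)$ in total variation.

After averaging over $P$, the idealized sample has the following description. The words from the process contribute independent Poisson frequencies $F_j$ with means $\varphi_j$. The extra word has an independent Poisson$(v)$ count $Y$. The dominant word has count $n-Y-\sum_jjF_j$. The same description holds for $P'$, with frequencies $F_j'$ and without $Y$.

*Step 3: coupling.* Write $F=G+A$ and $F'=G+A'$. Here $G,A,A'$ are independent and have independent Poisson coordinates with means $\min(\varphi_j,\varphi_j')$, $(\varphi_j-\varphi_j')_+$ and $(\varphi_j'-\varphi_j)_+$. The difference

$$\Delta:=\sum_jj(A_j'-A_j)-Y$$

has mean 0 and variance $V$, and is independent of $G$.

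In $F$ only, replace $G_{r+1}$ by $G_{r+1}-\Delta$ and $G_{r+2}$ by $G_{r+2}+\Delta$. The two dominant words now have the same count. A unit shift moves a Poisson law in total variation by its largest atom, which is at most $\mu^{-1/2}$ when the mean is at least $\mu$. Conditioning on $(A,A',Y)$ shows that the law of $(F,Y)$ has changed by at most $2\sqrt{V/\mu}=o(1)$.

Let $f,f'$ be the full frequency vectors of the two coupled samples. The following statements hold with probability tending to 1.

- By (b), $F_j=F_j'$ for $j\le r$ and for $j>M$.
- By (a), $Y\notin\{1,\dots,r\}$.
- By (c), $F_j\ge tF_j'$ for all $j\le M$, and $F_1\ge\varphi_1-n^{2/3}\ge2$. Here we use Chebyshev's inequality and a union bound, since all the variances involved are $O(nL)$.

Thus $f_j=f_j'$ for $j\le r$, and $f_j\ge tf_j'$ for every $j$. With probability at least $2/5-o(1)$ we also have $f\in\mathcal A$ and $f'\in\mathcal A'$. Fix such a pair.

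*Step 4: comparison.* The coefficients $g_j:=h(\psi(j;f_1,\dots,f_r))\ge0$ are the same for both samples. Since $f_1\ge2$, a singleton receives probability at most $1/2$, and Proposition 1 applies to $g_1$. Hence

$$\tilde H(f)-t\tilde H(f')=\sum_jg_j(f_j-tf_j')\ge(1-t)(\varphi_1-n^{2/3})\frac{L+\ell-1}n.$$

The left side is at most $\bar H-t\bar H'+4\rho+2n^{-1/4}$. This proves (8). ■

*Proof of the lower bound in Theorem 3.* For $r>L$ the claim follows from (2). A rule of order 0 is also a rule of order 1. So assume $1\le r\le L$, and write $D=D_r(n)$.

To secure condition (c), we add to both priors the measure $\nu_0:=nL^{-8}\sum_{j=1}^M\delta_j$, where $\delta_x$ is the unit mass at $x$. It has total mass $o(m)$, and $\int\lambda\,d\nu_0=O(nL^{-4})$. Since $\pi_j(j)\ge1/(3\sqrt j)$,

$$\varphi_j(\nu_0)\ge nL^{-10}\qquad(1\le j\le M).\tag{9}$$

In both cases below, $\nu-\nu'$ is supported in $(0,M/2]$ and has total variation $O(nL)$. The Poisson tail bound then makes the second sum in (b) tend to zero. Let $c_0$ be a small absolute constant.

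*Case $2\le r\le L$.* Apply Lemma 1 with $d=\lceil40D\rceil$. Then $d\ge r$, and $2^{-d}\le L^{-27}$ because $D\ge\ell$. Put $s=c_0m/D$, so that $c_0n/(\ell L)\le s\le c_0n$. Let

$$\sigma:=s(\sigma_1-\sigma_2)+\xi\delta_{M/2},$$

where $\xi=O(nL^{-27})$ is chosen to make $\int\lambda\,d\sigma=0$. With $\sigma^\pm$ the positive and negative parts of $\sigma$, take

$$\nu=\sigma^++\nu_0,\qquad\nu'=\sigma^-+\nu_0,\qquad t=1-L^{-3}.$$

Then $v=0$, and (a) follows from part 2 of Lemma 1 if $c_0$ is small. For $j\le r$ we have $\varphi_j-\varphi_j'=\xi\pi_j(M/2)$. Since $r\le L$ and $M/2\ge L^2$, condition (b) holds. Part 1 of Lemma 1 gives $V=\sum_jj^2|\varphi_j(\sigma)|=O(nL^{-23})$. Together with (9), this gives (d). It also gives (c), since

$$\varphi_j-t\varphi_j'\ge(1-t)\varphi_j(\nu_0)-|\varphi_j(\sigma)|\ge nL^{-13}-O(nL^{-23}).$$

We have $n\eta(\lambda/n)=\lambda L+\eta(\lambda)$ and $\int\lambda\,d\sigma=0$. So part 3 of Lemma 1 yields $\bar H'-\bar H=(\log2+o(1))s/n$. Moreover $(1-t)\bar H'=O(L^{-2})=o(s/n)$. Dropping the first term of (8), we obtain

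$$4\rho\ge(c_0\log2-o(1))\frac m{nD}.$$

*Case $r=1$.* Now $n/\ell\le m\le n$. Apply Lemma 1 with $d=\lceil40\ell\rceil$, and put $s=c_0m/\ell$. Define

$$\nu_\pm:=s\sigma_1^\pm+c_0m\delta_1,\qquad t:=\frac{\varphi_1(\nu_-)}{\varphi_1(\nu_+)},\qquad\nu:=\nu_++\nu_0,\qquad\nu':=t^{-1}\nu_-+\nu_0.$$

Then $\varphi_1=\varphi_1'$, which gives (b). Also $1-t=s/\varphi_1(\nu_+)\sim e/\ell$, and

$$\nu-t\nu'=s\sigma_1+(1-t)\nu_0,\qquad\nu'-\nu=(t^{-1}-1)\nu_--s\sigma_1.\tag{10}$$

The first identity, with (9) and part 1 of Lemma 1, gives (c). The second gives $v\sim(e-1)s$ and

$$V\le v+\int(\lambda+\lambda^2)\,d|\nu'-\nu|=O(s)=o(m).$$

As $\mu\ge c_0m/(6e)$, condition (d) holds. Condition (a) holds for small $c_0$, by part 2 of Lemma 1.

By (10),

$$\bar H-t\bar H'=s\int\eta(\lambda/n)\,d\sigma_1+(1-t)\int\eta(\lambda/n)\,d\nu_0+\eta(v/n)+(1-t)\eta(1-u).$$

The first term is $(s/n)(L+O(\log\ell))$, by Lemma 1. The second is $O(L^{-3})$. The third is $O((s/n)\log\ell)$, because $s\ge c_0n/\ell^2$. The fourth is at most $(1-t)u=O(s/n)$. Finally $(1-t)\varphi_1\ge s$. The terms $sL/n$ cancel in (8), leaving

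$$4\rho\ge\frac sn\big(\ell-O(\log\ell)\big)=(c_0-o(1))\frac mn.\qquad■$$

### A.4 The Upper Bound in Theorem 3

We first construct a linear estimator with moderate coefficients, and then write it in the form (1). The starting point is Zhang's estimator [24], in the form given in [18]:

$$Z:=\frac1n\sum_jz_jf_j,\qquad z_j:=j\sum_{i=j}^{n-1}\frac1i.$$

We correct its bias with a Bessel kernel. A related smoothing was used for unseen species by Orlitsky, Suresh and Wu [17]. Define

$$B(\lambda):=\lambda\int_\lambda^\infty\frac{e^{-x}}x\,dx=\lambda e^{-\lambda}\int_0^\infty\frac{e^{-\lambda x}}{1+x}\,dx=e^{-\lambda}\int_0^\infty\frac{1-e^{-\lambda x}}{(1+x)^2}\,dx.\tag{11}$$

The last form shows that $0\le B\le1$. Using $e^{-\lambda x}\ge1-\lambda x$ on $[0,1/\lambda]$ in the middle form gives

$$B(\lambda)\ge\lambda e^{-\lambda}\big(\log(1/\lambda)-1\big).\tag{12}$$

**Lemma 3.** *If $\sup_j|a_j|\le n^{1/6}$, then $Z_a:=\frac1n\sum_j(z_j+a_j)f_j$ satisfies*

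$$\rho_{n,m}(Z_a)\le\frac mn\sup_{\lambda>0}\Big|B(\lambda)-\sum_{j\ge1}a_j\pi_j(\lambda)\Big|+O(n^{-1/3}).$$

*Proof.* Use $\sum_{i\le j}1/i=\int_0^1[1-(1-x)^j]\,dx/x$. With $N_k\sim\text{Binomial}(n-1,p_k)$, the expected contribution of word $k$ to $Z$ is

$$p_k\,\mathbb E\sum_{i=N_k+1}^{n-1}\frac1i=p_k\int_{p_k}^1\frac{1-(1-x)^{n-1}}x\,dx=\eta(p_k)-p_k\int_{p_k}^1\frac{(1-x)^{n-1}}x\,dx.$$

On $[0,1]$ we have $|(1-x)^{n-1}-e^{-nx}|\le(x+nx^2)e^{-(n-1)x}$. Therefore $H-\mathbb EZ=\frac1n\sum_kB(\lambda_k)+O(1/n)$. The increments of $z_j$ are $O(L)$, and (3) completes the proof. ■

*Proof of the upper bound in Theorem 3.* The Bessel function $J_0$ satisfies $J_0(2\sqrt x)=\sum_{j\ge0}(-x)^j/(j!)^2$ and $|J_0|\le1$. So for $y\ge0$,

$$\Psi_y(\lambda):=\sum_{j\ge1}(-1)^{j-1}\frac{y^j}{j!}\pi_j(\lambda)=e^{-\lambda}\big[1-J_0(2\sqrt{y\lambda})\big]\in[0,2].\tag{13}$$

Put $g_*:=L+\ell+2$. By Proposition 1, we may prescribe for a word any value $nh(q_k)\ge g_*$ while keeping $q_k\le1/n$. We do this for words with count at most $n/4$. The at most three remaining words receive $q_k=n_k/n$, so that $nh(q_k)=z_{n_k}+O(1)$. Their total contribution differs from their contribution to $Z_a$ by $O(n^{-5/6})$. In all cases $q_k\le n_k/n$, so $Q$ is a probability estimate. We will use

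$$L\le z_1\le L+1,\qquad z_j\ge j\log(n/j)\ge g_*+3L/4\quad(2\le j\le n/4),\tag{14}$$

which hold for large $n$. In the range of the theorem, errors of size $O(n^{-1/3})$ are negligible.

*Case $r\le1$.* Let $y=\ell/6$ and $a_j=(g_*-z_1)(-y)^{j-1}/j!$. Then $z_1+a_1=g_*$ and $|a_j|=O(e^y)=O(L^{1/6})$. By (14), $z_j+a_j\ge g_*$ for all $j\le n/4$. Prescribing these values defines a rule of order 0. Also

$$\sum_ja_j\pi_j=\frac{g_*-z_1}y\,\Psi_y=O(1).$$

Lemma 3 gives an RMSE of $O(m/n)$.

*Case $r\ge2$.* Let $\zeta=\zeta_1\zeta_2$, where $\zeta_1$ has density $(1+x)^{-2}$ on $(0,\infty)$ and $\zeta_2$ is an independent standard exponential. Termwise integration gives $\mathbb EJ_0(2\sqrt{x\zeta_2\lambda})=e^{-\lambda x}$. So by (11), $B(\lambda)=\mathbb E\Psi_\zeta(\lambda)$. Moreover $\mathbb P(\zeta>y)=\mathbb E[\zeta_2/(\zeta_2+y)]\le1/y$.

Put $D=D_r(n)$, $y=D/12$ and

$$a_j:=\frac{(-1)^{j-1}}{j!}\,\mathbb E\big[\zeta^j1\{\zeta\le y\}\big].$$

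Then $|a_j|\le y^j/j!\le n^{1/12}$. By (13),

$$0\le B-\sum_ja_j\pi_j\le2/y.\tag{15}$$

Lemma 3 shows that $Z_a$ has RMSE $O(m/(nD))$. It remains to approximate $Z_a$ by a rule of order $r$.

If $r\le\ell$, set $r'=2$. In this case $y\le\ell/6$, so $|a_j|\le L^{1/6}$ for all $j$. If $r>\ell$, set $r'=\min(r,\lceil L\rceil)$. In this case $y\le r'/6$, so $|a_j|\le(ey/j)^j\le2^{-r'}\le1/y$ for $j>r'$. In either case (14) lets us prescribe the value $z_j+a_j$ for each count $r'<j\le n/4$.

To every observed word with count at most $r'$, prescribe the common value

$$\max\Big\{g_*,\ \frac{\sum_{j\le r'}(z_j+a_j)f_j}{\sum_{j\le r'}f_j}\Big\}.$$

This is a rule of order $r'\le r$, and

$$\tilde H(Q)=Z_a+\frac{\max(U,0)}n+O(n^{-5/6}),\qquad U:=\sum_{j\le r'}(g_*-z_j-a_j)f_j.$$

Let $\chi(\lambda):=\sum_{j\le r'}(g_*-z_j-a_j)\pi_j(\lambda)$. By (3), the root mean square of $\max(U,0)/n$ is at most $(m/n)\sup_{\lambda\ge0}\chi(\lambda)+O(n^{-1/3})$. So it suffices to show that $\sup\chi=O(1/D)$.

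If $r\le\ell$, then $a_1\ge0$ and (14) give

$$\chi(\lambda)\le e^{-\lambda}\big[(\ell+2)\lambda-L\lambda^2/4\big]\le(\ell+2)^2/L=O(1/D),$$

since $D\le2\ell$. If $r>\ell$, then (15) gives $\sum_{j\le r'}a_j\pi_j\ge B-3/y$. By (12) and (14),

$$\chi(\lambda)\le\lambda e^{-\lambda}\big[\log(\lambda L)+3-\lambda L/4\big]+3/y.$$

The bracket is bounded above, and is negative once $\lambda L$ exceeds an absolute constant. Hence $\sup\chi\le O(1/L)+3/y=O(1/D)$. ■
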